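# A SHORT PROOF OF LOCAL CONVERGENCE FOR NEWTON–GMRES AND NEWTON–ARNOLDI METHODS WITH APPROXIMATE FINITE DIFFERENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Walker, Wasyk, and Woodward proved a local convergence theorem for Newton–GMRES and Newton–Arnoldi methods whose Jacobian-vector products are difference quotients of approximate function values. The setting is exact arithmetic, unrestarted inner iterations started from zero, and a solution at which the Jacobian $J\in\mathbb{R}^{n\times n}$ is invertible. We derive all of that theorem (absence of breakdown and the linear, superlinear, and order $1+p$ rates) from one elementary lemma about a single step. The proof uses no perturbed linear system, no bound on a perturbed inverse, and no convergence theorem for inexact Newton methods. It also weakens the hypothesis $n\|J^{-1}\|\omega_*<1/2$ on the limiting error $\omega_*$ of the quotients to $\sqrt n\,\|J^{-1}\|\omega_*<1/2$. An example shows that, without further assumptions on the approximation, this threshold is best possible in every dimension.

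**Key words.** matrix-free Newton–Krylov methods, GMRES method, Arnoldi method, finite differences, local convergence

**AMS subject classifications.** 65H10, 65F10

## 1. Introduction.

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ be continuously differentiable, and suppose that we seek a point $u_*$ with

$$F(u_*)=0. \tag{1.1}$$

A *Newton–Krylov method* moves from $u$ to $u+s$, where $s$ comes from a Krylov subspace iteration for

$$F'(u)s=-F(u). \tag{1.2}$$

The iterations considered here are GMRES [10] and the Arnoldi method [9]. Both access $F'(u)$ only through its products with vectors, and these can be replaced by difference quotients. To make the quotients cheaper, Brown, Walker, Wasyk, and Woodward [2] use

$$F'(u)v\approx\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}, \tag{1.3}$$

where $\tilde F(u,w)$ is an inexpensive substitute for $F(w)$. Their main result [2, Thm. 2.12] gives conditions under which the resulting method converges locally, together with its rates of convergence. Our purpose is to give a simpler proof.

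The proof in [2] has three stages. The inner iteration is first identified with an exact Krylov iteration for a perturbed matrix $F'(u)+E_j$ [2, Thm. 2.3, Cor. 2.4]. This matrix is then shown to be invertible, and a bound on $E_j(F'(u)+E_j)^{-1}$ converts the stopping test into an inexact Newton condition [2, Lemmas 2.6 and 2.8, Cor. 2.9]. Finally, two theorems of Dembo, Eisenstat, and Steihaug [4] supply the rates. The other proofs known to us, due to Brown [1] and Kelley [7, section 6.2], treat the special case $\tilde F(u,w)=F(w)$ and also pass through a perturbed matrix and inexact Newton theory. Catinas [3] studies such perturbed Newton iterations in general.

We bypass all three stages by comparing the computed quotients directly with the fixed matrix $F'(u_*)$, and only on the subspace that the solver has built. One inequality results. It rules out breakdown by a dimension count, and it gives contraction of the error by the triangle inequality. The only other tools are the Cauchy–Schwarz and mean value inequalities.

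Several ingredients are borrowed. Writing the effect of inexact products as a combination of the individual product errors is the "residual gap" idea of Simoncini and Szyld [11] and van den Eshof and Sleijpen [12]; see also [6, section 4]. The norm $\|\cdot\|_*$ below, and the splitting of the new error into a linear residual and small remainders, come from [4]. Bounding a step by the errors at its two ends is familiar from Dennis and Moré [5]. None of the results of these papers is needed.

Section 2 describes the method and proves the theorem. Section 3 shows that its threshold is sharp, and section 4 is a summary. Throughout, arithmetic is exact, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $e_1,e_2,\dots$ are coordinate vectors. We fix a solution $u_*$ of (1.1) at which $J\equiv F'(u_*)$ is invertible and put $\|v\|_*\equiv\|Jv\|$, so that $\|v\|\le\|J^{-1}\|\,\|v\|_*$.

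## 2. The method and its convergence.

Let $\tilde F:\mathbb{R}^n\times\mathbb{R}^n\to\mathbb{R}^n$ satisfy $\tilde F(u,u)=F(u)$ for every $u$. As in [2, Thm. 2.12], each inner iteration starts from zero and is not restarted. Its initial residual is therefore $-F(u)$.

### 2.1. The inner and outer iterations.

With the products (1.3), the Arnoldi process takes the following form [2, Alg. 2.2].

> **Algorithm 2.1: Arnoldi process with approximate differences**
>
> Given $u$ with $F(u)\ne0$, let $v_1=-F(u)/\|F(u)\|$. For $j=1,2,\dots$:
>
> 1. Choose $\sigma_j\neq0$ and let $q_j=[\tilde F(u,u+\sigma_jv_j)-F(u)]/\sigma_j$.
> 2. Let $w_j=q_j-\sum_{i=1}^j(v_i^Tq_j)v_i$.
> 3. Stop if $w_j=0$. Otherwise let $v_{j+1}=w_j/\|w_j\|$.

The $v_i$ are orthonormal, so the process stops after at most $n$ steps. Write $V_j=(v_1,\dots,v_j)$ and $Q_j=(q_1,\dots,q_j)$. The $j$th inner iterate is $s=V_jy$, where

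- GMRES chooses $y\in\mathbb{R}^j$ to minimize $\|F(u)+Q_jy\|$;
- the Arnoldi method chooses $y$ so that $V_j^T(F(u)+Q_jy)=0$, provided this determines $y$.

In both cases the *recursive residual norm* monitored by the solver is $\|F(u)+Q_jy\|$. For $j=0$ we read $V_jy=Q_jy=0$.

These are the usual definitions. To see this, let $W=V_{j+1}$, or $W=V_j$ if $w_j=0$. Then $W^TQ_j$ is the Hessenberg matrix of the process, and

$$F(u)+Q_jy=W\big(W^TQ_jy-\|F(u)\|e_1\big).$$

Since $W$ has orthonormal columns, the two conditions above are the standard Hessenberg problems, with the same residual norm.

The outer iteration is that of [2, Alg. 2.5].

> **Algorithm 2.2: Newton–Krylov method with approximate differences**
>
> Given $u_0$, for $k=0,1,\dots$:
>
> 1. Choose a forcing term $\eta_k\in[0,1)$.
> 2. Run either solver at $u=u_k$, and accept an inner iterate $s_k$ whose recursive residual norm is at most $\eta_k\|F(u_k)\|$.
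> 3. Let $u_{k+1}=u_k+s_k$.

If $F(u_k)=0$, then $s_k=0$ is accepted at $j=0$. The solver *breaks down* if Algorithm 2.1 stops without providing an acceptable iterate. We write $\sigma_{jk}$ for the difference steps used at $u_k$. Maxima over difference steps refer to those actually used, and an empty maximum is zero.

### 2.2. A direct convergence analysis.

The accuracy of (1.3) is measured as in [2, Assumption 2.7].

*Assumption 2.3.* For some neighborhood $\Omega$ of $u_*$, the function

$$\omega(\sigma)\equiv\sup_{u\in\Omega,\ \|v\|\le1}\left\|\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}-F'(u)v\right\|$$

has $\omega_*\equiv\limsup_{\sigma\to0}\omega(\sigma)<\infty$.

The statement in [2] says only that $u_*\in\Omega$, but the proof of Lemma 2.8 there takes a ball about $u_*$ inside $\Omega$. This reading is necessary: with $\Omega=\{u_*\}$, all quotients at points $u\ne u_*$ could be zero.

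Define

$$\Delta(u)\equiv\max_{0\le\tau\le1}\|F'(u_*+\tau(u-u_*))-J\|,$$

which tends to zero as $u\to u_*$. The next lemma is the heart of the proof.

**Lemma 2.4.** *Let Assumption 2.3 hold, and let either solver be run at $u\in\Omega$ with forcing term $\eta\in[0,1)$. If*

$$\theta\equiv\sqrt n\,\|J^{-1}\|\Big(\max_i\omega(\sigma_i)+3\Delta(u)\Big)<1, \tag{2.1}$$

*then the solver does not break down, and the accepted step $s$ satisfies*

$$\|u+s-u_*\|_*\le\frac{\eta+\theta}{1-\theta}\,\|u-u_*\|_*. \tag{2.2}$$

*Proof.* Write $\bar\omega=\max_i\omega(\sigma_i)$ and $\Delta=\Delta(u)$. For each $i$ we have $\|q_i-Jv_i\|\le\bar\omega+\Delta$. For $y\in\mathbb{R}^j$ we have $\sum_i|y_i|\le\sqrt n\,\|y\|=\sqrt n\,\|V_jy\|$. Hence

$$\|Q_jy-JV_jy\|\le\sqrt n\,(\bar\omega+\Delta)\|V_jy\|\le\theta\|JV_jy\|. \tag{2.3}$$

Suppose that the solver reaches a step with $w_j=0$. Then $\operatorname{range}Q_j\subseteq\operatorname{range}V_j$. Since $\theta<1$, (2.3) shows that $Q_jy=0$ only for $y=0$, so the two ranges are equal. They contain $F(u)$, so exactly one $y$ gives $F(u)+Q_jy=0$. GMRES selects this $y$. So does the Arnoldi method, because a vector in the range of $V_j$ is orthogonal to that range only if it is zero. Thus there is no breakdown.

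Now let $s=V_jy$ be the accepted step and put $d=u-u_*$. Then

$$J(d+s)=[Jd-F(u)]+[F(u)+Q_jy]+[Js-Q_jy].$$

The first bracket has norm at most $\Delta\|d\|$, by the mean value inequality. The second has norm at most $\eta\|F(u)\|\le\eta\|d\|_*+\Delta\|d\|$, by the stopping test. The third is bounded by (2.3). Using $\|s\|\le\|d\|+\|d+s\|$, we obtain

$$
\begin{aligned}
\|d+s\|_*&\le\eta\|d\|_*+2\Delta\|d\|+\sqrt n\,(\bar\omega+\Delta)\big(\|d\|+\|d+s\|\big)\\
&\le\eta\|d\|_*+\theta\big(\|d\|_*+\|d+s\|_*\big).
\end{aligned}
$$

This rearranges to (2.2). ∎

The highest rate of convergence uses one more hypothesis [2, Assumption 2.10]. Here $\tilde F_w$ is the derivative of $\tilde F$ in its second argument.

*Assumption 2.5.* There are $\delta_\Omega>0$, $\gamma\ge0$, and $p\in(0,1]$ such that, whenever $u\in\Omega$ and $\|v\|\le\delta_\Omega$, the derivative $\tilde F_w(u,u+v)$ exists and

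$$\|\tilde F_w(u,u+v)-\tilde F_w(u,u)\|\le\gamma\|v\|^p.$$

**Theorem 2.6.** *Let Assumption 2.3 hold with $\theta_*\equiv\sqrt n\,\|J^{-1}\|\omega_*<1/2$, and let $\eta_*\ge0$ and $t_*$ satisfy*

$$\frac{\eta_*+\theta_*}{1-\theta_*}<t_*<1. \tag{2.4}$$

*There are $\delta_*>0$ and $\sigma_*>0$ such that the following hold whenever $\|u_0-u_*\|<\delta_*$, $0\le\eta_k\le\eta_*$, and $0<|\sigma_{jk}|\le\sigma_*$ for all $j$ and $k$.*

(i) *Algorithm 2.2 does not break down, and $u_k\to u_*$ with*

$$\|u_{k+1}-u_*\|_*\le t_*\|u_k-u_*\|_*,\qquad k=0,1,\dots.$$

(ii) *If $\omega_*=0$, $\eta_k\to0$, and $\max_j|\sigma_{jk}|\to0$, then the convergence is q-superlinear.*

(iii) *Suppose that $\omega_*=0$, that Assumption 2.5 holds, and that $F'$ is Hölder continuous at $u_*$ with exponent $p$. If $\eta_k=O(\|F(u_k)\|^p)$ and $\max_j|\sigma_{jk}|=O(\|F(u_k)\|)$, then the convergence has q-order $1+p$, that is, $\|u_{k+1}-u_*\|=O(\|u_k-u_*\|^{1+p})$.*

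*Proof.* By (2.4), there is a $\bar\theta\in(\theta_*,1)$ with $(\eta_*+\bar\theta)/(1-\bar\theta)\le t_*$. Choose $r>0$ and $\sigma_*>0$ so small that $N\equiv\{u:\|u-u_*\|_*<r\}$ lies in $\Omega$ and

$$\sqrt n\,\|J^{-1}\|\big(\omega(\sigma)+3\Delta(u)\big)\le\bar\theta\qquad\text{for }u\in N,\ 0<|\sigma|\le\sigma_*.$$

Take $\delta_*=r/\|J\|$, so that $u_0\in N$. If $u_k\in N$, then the value $\theta_k$ of (2.1) at $u_k$ is at most $\bar\theta$. By Lemma 2.4, $u_{k+1}$ exists and

$$\|u_{k+1}-u_*\|_*\le\frac{\eta_k+\theta_k}{1-\bar\theta}\,\|u_k-u_*\|_*\le t_*\|u_k-u_*\|_*. \tag{2.5}$$

In particular $u_{k+1}\in N$, and (i) follows by induction.

Under the hypotheses of (ii), $\eta_k+\theta_k\to0$. Thus (ii) follows from (2.5) and the equivalence of the two norms.

For (iii), let $u\in\Omega$, $\|v\|\le1$, and $0<|\sigma|\le\delta_\Omega$. The mean value inequality for $\tau\mapsto\tilde F(u,u+\tau v)-\tau\tilde F_w(u,u)v$ gives

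$$\left\|\frac{\tilde F(u,u+\sigma v)-F(u)}{\sigma}-\tilde F_w(u,u)v\right\|\le\gamma|\sigma|^p. \tag{2.6}$$

Since $\omega_*=0$, letting $\sigma\to0$ shows that $\tilde F_w(u,u)=F'(u)$. So (2.6) says that $\omega(\sigma)\le\gamma|\sigma|^p$. Also $\|F(u_k)\|=O(\|u_k-u_*\|)$, and $\Delta(u_k)=O(\|u_k-u_*\|^p)$ by Hölder continuity. Therefore $\eta_k+\theta_k=O(\|u_k-u_*\|^p)$, and (2.5) gives (iii). ∎

*Remark 2.7.* Theorem 2.6 contains [2, Thm. 2.12]. That theorem draws conclusions (i)–(iii) from the hypotheses

$$a\equiv n\|J^{-1}\|\omega_*<\frac12,\qquad \mu_*\equiv\frac a{1-a}<t_*<1,\qquad 0\le\eta_*<\frac{t_*-\mu_*}{1+\mu_*}.$$

Because $1+\mu_*=1/(1-a)$, the upper bound on $\eta_*$ says exactly that $(\eta_*+a)/(1-a)<t_*$. Since $\theta_*\le a$, both $\theta_*<1/2$ and (2.4) follow.

*Remark 2.8.* If Assumptions 2.3 and 2.5 both hold, then the dimension can be removed from the threshold. For any $\omega_*$, letting $\sigma\to0$ in (2.6) gives $\|\tilde F_w(u,u)-F'(u)\|\le\omega_*$. When all $|\sigma_i|\le\delta_\Omega$, comparing $q_i$ with $\tilde F_w(u,u)v_i$ then yields

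$$\|Q_jy-JV_jy\|\le\Big(\sqrt n\,\gamma\max_i|\sigma_i|^p+\omega_*+\Delta(u)\Big)\|V_jy\|.$$

With this in place of (2.3), the proof of Lemma 2.4 applies with $\theta=\|J^{-1}\|(\sqrt n\,\gamma\max_i|\sigma_i|^p+\omega_*+3\Delta(u))$. Theorem 2.6 then holds with $\theta_*=\|J^{-1}\|\omega_*$.

## 3. An extremal example.

This section is not needed for the proof above. It shows that, under Assumption 2.3 alone, the threshold in Theorem 2.6 cannot be improved.

**Proposition 3.1.** *For every $n\ge1$ and $c\in(0,1)$, there are $F$ and $\tilde F$ satisfying Assumption 2.3 with $u_*=0$ and $\theta_*=c$, and a unit vector $x$, with the following property. If $u_0$ is a multiple of $x$ and every $\eta_k=0$, then Algorithm 2.2, with either solver and any difference steps, produces*

$$u_{k+1}=-\frac{c}{1-c}\,u_k,\qquad k=0,1,\dots.$$

*Proof.* Let $x=n^{-1/2}(1,\dots,1)^T$. Let $J$ have first row $x^T$ and, for $1\le i<n$, let its row $i+1$ be

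$$\frac{(0,\dots,0,m,-1,\dots,-1)}{\sqrt{m(m+1)}},\qquad m=n-i,$$

with $m$ in position $i$. This is a reordered Helmert matrix [8]. Each row is a unit vector. Each row after the first sums to zero and is supported where all earlier rows are constant. So $J$ is orthogonal and $Jx=e_1$. It is also upper Hessenberg with positive subdiagonal.

Put $\phi(z)=\sum_iz_i^3/\|z\|^2$ and $\phi(0)=0$. Then $\phi(\sigma z)=\sigma\phi(z)$ for all real $\sigma$, $|\phi(z)|\le\|z\|$, and $\phi(e_i)=1$. Define

$$F(u)=Ju,\qquad\tilde F(u,w)=Jw-\frac c{\sqrt n}\,\phi(w-u)\,e_1.$$

The quotient (1.3) equals $Jv-cn^{-1/2}\phi(v)e_1$. With $\Omega=\mathbb{R}^n$, it follows that $\omega(\sigma)=c/\sqrt n$ and $\theta_*=c$.

At $v=\pm e_i$ the quotient equals $Hv$, where $H=J-ce_1x^T$ is $J$ with its first row multiplied by $1-c$. The matrix $H$ is invertible and upper Hessenberg with positive subdiagonal.

Let $u=\alpha x$ with $\alpha\ne0$, so that $F(u)=\alpha e_1$. By induction on $j$, Algorithm 2.1 produces $v_j=-\operatorname{sign}(\alpha)e_j$ and $Q_j=HV_j$ for $j=1,\dots,n$. With $\eta=0$, a step is acceptable exactly when $Hs=-\alpha e_1$, and both solvers find this step by $j=n$. Since $Hx=(1-c)e_1$, we have $s=-u/(1-c)$. Thus $u+s=-cu/(1-c)$, which is again a multiple of $x$. ∎

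For $c=1/2$, the iterates alternate between $u_0$ and $-u_0$, however small $u_0$ is. For $c<1/2$, the contraction factor is exactly $\theta_*/(1-\theta_*)$, the lower limit for $t_*$ in (2.4) when $\eta_*=0$. There is no conflict with Remark 2.8, because $\phi$ is not differentiable at zero when $n\ge2$.

## 4. Summary and conclusions.

The local convergence theorem of [2] follows from the estimate (2.3). That estimate excludes breakdown and bounds the error reduction in one step by $(\eta+\theta)/(1-\theta)$. Under the three sets of hypotheses in Theorem 2.6, this factor is at most $t_*$, tends to zero, or is $O(\|u_k-u_*\|^p)$, which gives the three rates.

The argument replaces the factor $n$ in the hypothesis of [2] by $\sqrt n$. Under Assumption 2.3 alone the resulting threshold is sharp, and under Assumption 2.5 the factor can be dropped. The backward-error results of [2], which also cover nonzero initial inner iterates, are not needed for the theorem and are not reproved here.
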